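# A Short Proof of Global Convergence of a Geometric Conjugate Gradient Method for Stochastic Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Jin, and Bai introduced a geometric Polak–Ribière–Polyak-based conjugate gradient method for the stochastic inverse eigenvalue problem. They proved that the gradient norms along any infinite sequence of iterates have limit inferior zero. We give a short direct proof of this theorem under the same hypotheses. A single inequality bounds the gradient norm by the length of the step times a factor that telescopes, so no uniform bound on the search directions is needed. The proof also shows that the smallest gradient norm among the first $N$ iterates is $O(N^{-1/2})$. It covers their modified initial step length and the case of prescribed entries as well.

**Key words.** inverse eigenvalue problem, stochastic matrix, geometric nonlinear conjugate gradient method, global convergence, iteration complexity

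**AMS subject classifications.** 65F18, 65K05, 90C26

## 1. Introduction

A real square matrix is *stochastic* if it has no negative entry and each of its rows sums to one. Such matrices are the transition matrices of finite Markov chains. Designing a chain from spectral data leads to the stochastic inverse eigenvalue problem:

**StIEP.** *For a list $\lambda_1^*,\dots,\lambda_n^*$ of complex numbers closed under conjugation, construct a stochastic matrix having this list as its spectrum.*

When some entries of the matrix are also fixed in advance, the problem is called the StIEP-PE. For background, see [4].

In [11], Zhao, Jin, and Bai attacked both problems by least squares over a product of matrix manifolds, using a geometric version of the three-term conjugate gradient method of Zhang, Zhou, and Li [10]. Their main result [11, Theorem 3.4] is that the gradient norms have limit inferior zero. The proof, adapted from [10], assumes that the gradients stay away from zero. It deduces from a recurrence that the search directions are bounded. It then reaches a contradiction in each of two cases, according to whether the step sizes have a positive lower bound.

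Later work has kept to this pattern. In [8], Steidl and Winkler extended the method to a larger manifold, with a proof that largely follows [11]. In [9], Yao et al. used the same kind of boundedness lemma for a derivative-free method. Other results concern different algorithms. In [5], Li and Zhou obtained stronger convergence properties for the Euclidean method under the standard Armijo test, which is not the test used in [11]. The complexity bounds in [3, 6] rely on restarts to control the search directions.

In this paper, we prove the theorem of [11] directly. Let $g_k$ be the gradient, $d_k$ the search direction, and $s_k$ the length of the step. Put $r_k=\|d_k\|/\|g_k\|$. We show that, for a constant $K$,

$$
\|g_k\|\le K s_k\,\frac{r_k}{r_{k+1}}. \tag{1.1}
$$

Since $r_0=1$ and $r_k\ge1$, the ratios drop out when these inequalities are multiplied. The line search gives $\sum s_k^2<\infty$, and the theorem follows. The boundedness lemma, the argument by contradiction, the passage to subsequences, and the estimates of Riemannian distance in [11] are all avoided. We also obtain a rate, which [11] does not give.

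The ingredients of (1.1) are familiar. The descent identity and the norm estimate for the three-term direction come from [10, 11], and the lower bound on a backtracking step is standard. Lemma 3.1 is a routine compactness estimate of the kind used in [2] and [11]. Multiplying one-step inequalities and comparing geometric and arithmetic means is a device from Powell's analysis of the BFGS method [7]. Our contribution is to combine these into (1.1) and its telescoping product, which we have not found in earlier work on this method.

Section 2 recalls the model and the algorithm, and section 3 contains the proof. Section 4 treats prescribed entries, and section 5 closes the paper.

## 2. The geometric nonlinear conjugate gradient method

This section fixes the notation. The model and the algorithm are those of [11].

### 2.1. Reformulation

Let $\Lambda$ be the real block diagonal matrix with a block $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ for each prescribed nonreal pair $a\pm b\sqrt{-1}$ and a $1\times1$ block for each prescribed real eigenvalue. Define

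$$
\begin{aligned}
\mathcal{OB}&:=\{S\in\mathbb R^{n\times n}\mid \text{each row of } S \text{ has unit length}\},\\
\mathcal O(n)&:=\{P\in\mathbb R^{n\times n}\mid P^TP=I_n\},\\
\mathcal V&:=\{V\in\mathbb R^{n\times n}\mid V_{ij}=0 \text{ if } i\ge j \text{ or } \Lambda_{ij}\neq0\}.
\end{aligned}
$$

The problem is to minimize, over $X=(S,P,V)\in\mathcal M:=\mathcal{OB}\times\mathcal O(n)\times\mathcal V$, the function

$$
h(X):=\tfrac12\|H(X)\|_F^2,\qquad H(X):=S\odot S-P(\Lambda+V)P^T,
$$

where $\odot$ is the entrywise product. If $h(X)=0$, then $S\odot S$ solves the StIEP.

### 2.2. Basic properties

The set $\mathcal M$ is a closed embedded submanifold of $(\mathbb R^{n\times n})^3$. It carries the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of that space. The orthogonal projection $\Pi_X$ onto the tangent space $T_X\mathcal M$ depends smoothly on $X$ and serves as the vector transport. The Riemannian gradient $\operatorname{grad}h$ is the projection of the Euclidean gradient, so it is smooth too.

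The retraction is

$$
R_X(\xi):=\big(\operatorname{nr}(S+\xi_S),\ \operatorname{qf}(P+\xi_P),\ V+\xi_V\big),\qquad \xi=(\xi_S,\xi_P,\xi_V)\in T_X\mathcal M .
$$

Here $\operatorname{nr}$ scales each row to unit length, and $\operatorname{qf}$ is the orthogonal factor in the QR decomposition whose triangular factor has positive diagonal. Each row of $\xi_S$ is orthogonal to the corresponding row of $S$, so $S+\xi_S$ has no zero row. Also, $P+\xi_P=P(I_n+\Omega)$ with $\Omega$ skew-symmetric, so this matrix is nonsingular. Hence $R$ is smooth on the whole tangent bundle. Being a retraction [1, section 4.1], it satisfies

$$
R_X(0)=X,\qquad \frac{d}{dt}R_X(t\xi)\Big|_{t=0}=\xi. \tag{2.1}
$$

### 2.3. The algorithm

We write $d_k$ and $y_k$ for the vectors called $\Delta X_k$ and $Y^k$ in [11].

**Algorithm 2.1** ([11, Algorithm 2.1]).

*Step 0.* Choose $X^0\in\mathcal M$, $\alpha\ge1$, and $\rho,\delta\in(0,1)$. Put $k:=0$.

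*Step 1.* Compute $g_k:=\operatorname{grad}h(X^k)$, and stop if $g_k=0$.

*Step 2.* If $k=0$, put $d_0:=-g_0$. Otherwise put $y_{k-1}:=g_k-\Pi_{X^k}g_{k-1}$ and

$$
d_k:=-g_k+\frac{\langle g_k,y_{k-1}\rangle\,\Pi_{X^k}d_{k-1}-\langle g_k,\Pi_{X^k}d_{k-1}\rangle\,y_{k-1}}{\|g_{k-1}\|^2}. \tag{2.2}
$$

*Step 3.* Let $\alpha_k$ be the largest $t\in\{\alpha,\alpha\rho,\alpha\rho^2,\dots\}$ for which

$$
h\big(R_{X^k}(td_k)\big)\le h(X^k)-\delta t^2\|d_k\|^2. \tag{2.3}
$$

*Step 4.* Put $X^{k+1}:=R_{X^k}(\alpha_kd_k)$, increase $k$ by one, and return to Step 1.

Three remarks on the algorithm are in order.

- The stopping test in [11] is $h(X^k)=0$, which implies $g_k=0$. If $g_k=0$ but $h(X^k)>0$, then $d_{k+1}$ is undefined. The two tests therefore give the same infinite sequences.

- The fraction in (2.2) is orthogonal to $g_k$. Thus
$$
\langle g_k,d_k\rangle=-\|g_k\|^2,\qquad\text{and so}\qquad \|d_k\|\ge\|g_k\|. \tag{2.4}
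$$
By (2.1) and (2.4), the test (2.3) holds for all small $t>0$, so $\alpha_k$ exists.

- Put $s_k:=\alpha_k\|d_k\|$. By (2.3), the iterates stay in $\mathcal Z:=\{X\in\mathcal M\mid h(X)\le h(X^0)\}$. Summing (2.3) and using $h\ge0$ gives
$$
\sum_k s_k^2\le h(X^0)/\delta. \tag{2.5}
$$

## 3. Global convergence

We begin with two Taylor estimates. Put $\sigma:=\rho^{-1}\sqrt{h(X^0)/\delta}$, so that $s_k/\rho\le\sigma$ for all $k$ by (2.5).

**Lemma 3.1.** *There is a constant $L\ge1$ such that, for all $X\in\mathcal Z$ and $\xi\in T_X\mathcal M$ with $\|\xi\|\le\sigma$,*

$$
h(R_X(\xi))\le h(X)+\langle\operatorname{grad}h(X),\xi\rangle+L\|\xi\|^2, \tag{3.1}
$$

$$
\big\|\operatorname{grad}h(R_X(\xi))-\Pi_{R_X(\xi)}\operatorname{grad}h(X)\big\|\le L\|\xi\|. \tag{3.2}
$$

*Proof.* The closed set $\mathcal Z$ is compact, because $S$ and $P$ are bounded and $\|\Lambda+V\|_F\le\|S\odot S\|_F+\sqrt{2h(X^0)}$ on $\mathcal Z$. Hence the triples $(X,u,t)$ with $X\in\mathcal Z$, $u\in T_X\mathcal M$, $\|u\|=1$, and $0\le t\le\sigma$ form a compact set. The expressions

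$$
a(t):=h(R_X(tu)),\qquad b(t):=\operatorname{grad}h(R_X(tu))-\Pi_{R_X(tu)}\operatorname{grad}h(X)
$$

are smooth in $(X,u,t)$, so some $L\ge1$ bounds $|a''(t)|$ and $\|b'(t)\|$ on this set. By (2.1), we have $a(0)=h(X)$, $a'(0)=\langle\operatorname{grad}h(X),u\rangle$, and $b(0)=0$. Write $\xi=tu$ and apply Taylor's theorem. ∎

We can now prove [11, Theorem 3.4], together with a rate.

**Theorem 3.2.** *Suppose that Algorithm 2.1 generates an infinite sequence $\{X^k\}$. Put $C:=(L+\delta)/\rho$ and $K:=C+2L$, with $L$ as in Lemma 3.1. Then*

$$
\min_{0\le k<N}\|\operatorname{grad}h(X^k)\|\le K\sqrt{\frac{h(X^0)}{\delta N}}\qquad\text{for all }N\ge1. \tag{3.3}
$$

*In particular, $\liminf_{k\to\infty}\|\operatorname{grad}h(X^k)\|=0$.*

*Proof.* Let $r_k:=\|d_k\|/\|g_k\|$. Then $r_0=1$, and $r_k\ge1$ by (2.4). The line search guarantees that

$$
1\le C\alpha_kr_k^2. \tag{3.4}
$$

Indeed, if $\alpha_k=\alpha$, then each factor is at least one. Otherwise $t=\alpha_k/\rho$ violates (2.3). Since $t\|d_k\|\le\sigma$, (3.1) and (2.4) then give $-\delta t^2\|d_k\|^2<-t\|g_k\|^2+Lt^2\|d_k\|^2$, which rearranges to (3.4).

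By (3.2), we have $\|y_k\|\le L\alpha_k\|d_k\|$. Take norms in (2.2) at index $k+1$ and divide by $\|g_{k+1}\|$. As projections do not increase norms, the Cauchy–Schwarz inequality and (3.4) give

$$
r_{k+1}\le1+\frac{2\|y_k\|\,\|d_k\|}{\|g_k\|^2}\le1+2L\alpha_kr_k^2\le K\alpha_kr_k^2=\frac{Ks_kr_k}{\|g_k\|}.
$$

This is (1.1). Multiplying it over $k=0,\dots,N-1$, we get

$$
\prod_{k<N}\|g_k\|\le\frac{r_0}{r_N}\prod_{k<N}(Ks_k)\le K^N\prod_{k<N}s_k .
$$

The arithmetic–geometric mean inequality and (2.5) now yield

$$
\min_{k<N}\|g_k\|^2\le K^2\Big(\prod_{k<N}s_k^2\Big)^{1/N}\le\frac{K^2}{N}\sum_{k<N}s_k^2\le\frac{K^2h(X^0)}{\delta N},
$$

which is (3.3). Since no $g_k$ is zero, it follows that $\liminf_{k\to\infty}\|g_k\|=0$. ∎

Next, we consider the modified line search recommended in [11]. When $\mathrm DH(X^k)[d_k]\neq0$, it first tries

$$
t_k:=\frac{|\langle g_k,d_k\rangle|}{\|\mathrm DH(X^k)[d_k]\|_F^2}. \tag{3.5}
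$$

It takes $\alpha_k=t_k$ if $t_k$ satisfies (2.3), and uses Step 3 in all other cases.

**Corollary 3.3.** *Theorem 3.2 holds for the modified line search, after enlarging $L$ if necessary.*

*Proof.* Enlarge $L$ so that $\|\mathrm DH(X)[\xi]\|_F^2\le L\|\xi\|^2$ for all $X$ in the compact set $\mathcal Z$ and all $\xi\in T_X\mathcal M$. Then (2.4) gives $t_kr_k^2\ge1/L\ge1/C$, so (3.4) also holds when $\alpha_k=t_k$. Every accepted step still satisfies (2.3), and the rest of the proof is unchanged. ∎

## 4. StIEP with prescribed entries

Let $\mathcal L$ be the set of prescribed positions. Let $\widehat C_a$ be the nonnegative matrix that has the prescribed values on $\mathcal L$ and zeros elsewhere. As in [11], assume that its row sums $c_1,\dots,c_n$ are less than one. The manifold $\mathcal{OB}$ is replaced by

$$
\widehat{\mathcal{OB}}:=\Big\{S\in\mathbb R^{n\times n}\ \Big|\ S_{ij}=0\text{ for }(i,j)\in\mathcal L,\ \ \sum_jS_{ij}^2=1-c_i\text{ for all }i\Big\},
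$$

which we assume to be nonempty. The functions $H$ and $h$ are replaced by

$$
\Psi(X):=\widehat C_a+S\odot S-P(\Lambda+V)P^T,\qquad \psi(X):=\tfrac12\|\Psi(X)\|_F^2 .
$$

The retraction now scales row $i$ of $S+\xi_S$ to length $\sqrt{1-c_i}$, and the vector transport is again orthogonal projection.

**Theorem 4.1.** *Apply Algorithm 2.1 to $\psi$ on $\widehat{\mathcal{OB}}\times\mathcal O(n)\times\mathcal V$, with or without the initial step (3.5) formed from $\Psi$. If it generates an infinite sequence $\{X^k\}$, then*

$$
\min_{0\le k<N}\|\operatorname{grad}\psi(X^k)\|=O(N^{-1/2})\qquad\text{and}\qquad\liminf_{k\to\infty}\|\operatorname{grad}\psi(X^k)\|=0 .
$$

*Proof.* The set $\widehat{\mathcal{OB}}$ is a product of spheres in coordinate subspaces, so it is a compact embedded submanifold. As in section 2.2, the retraction is smooth on the whole tangent bundle and satisfies (2.1). The function $\psi$ is smooth and nonnegative. Its level set is compact because $\|\Lambda+V\|_F\le\|\widehat C_a+S\odot S\|_F+\sqrt{2\psi(X^0)}$ there. The arguments of sections 2.3 and 3 use no other property of the model, so they apply unchanged. ∎

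## 5. Concluding remarks

We have derived the global convergence theorem of [11] from the telescoping inequality (1.1). The same calculation shows that the unrestarted method reaches a point with gradient norm at most $\epsilon$ within $O(\epsilon^{-2})$ iterations. The constant depends on the problem, the starting point, and the line search parameters.

Like the original theorem, these results concern stationarity. Whether a stationary point solves the StIEP is a separate question, for which [11, Theorem 3.5] gives a rank condition. It would also be useful to know how the constant $K$ grows with $n$.
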